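\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bn}{\mathbf n}

\begin{document}
\begin{frontmatter}
\title{Optimal eigenvalue bounds and GMRES estimates for an augmented Lagrangian-based preconditioner for block three-by-three systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the augmented Lagrangian-based preconditioner of Beik and Benzi, applied exactly, for block three-by-three systems of Stokes--Darcy type. Given the spectra of two scaled Schur complements, we determine the exact range of every eigenvalue of the preconditioned matrix. We identify the eigenvalues that tend to one as the penalty parameter grows, and we bound the worst-case GMRES residual, in a weighted norm, from both sides. For conforming inf-sup stable discretizations of the 3D Stokes--Darcy problem with viscosity $\nu$ and conductivity $\kappa$, we obtain mesh-independent bounds. With a large enough penalty parameter, $O(1+(\nu\kappa)^{-1/3})$ iterations suffice for a fixed tolerance. This order is attained on a spherical wedge, for fine discretizations with the pressure mass matrix as weight.
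\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

We are concerned with linear systems of order $n+m+p$ having the form
\begin{equation}\label{sys}
\begin{bmatrix}A_{11}&A_{12}&0\\ -A_{12}^T&A_{22}&B^T\\ 0&B&0\end{bmatrix}
\begin{bmatrix}u_1\\u_2\\u_3\end{bmatrix}=\begin{bmatrix}b_1\\b_2\\b_3\end{bmatrix}.
\end{equation}
The blocks $A_{11}\in\mathbb R^{n\times n}$ and $A_{22}\in\mathbb R^{m\times m}$ are symmetric positive definite (SPD), and $B\in\mathbb R^{p\times m}$ has rank $p\ge1$. Finite element models of coupled Stokes--Darcy flow are the main source of such systems \cite{Cai,Chid}. Given an SPD matrix $Q$ and $\gamma>0$, one may replace \eqref{sys} by $\bar{\mathcal A}u=\bar b$, where $\bar b=(b_1;b_2+\gamma B^TQ^{-1}b_3;b_3)$ and
\begin{equation}\label{aug}
\bar{\mathcal A}=\begin{bmatrix}A_{11}&A_{12}&0\\ -A_{12}^T&A_{22}+\gamma G&B^T\\ 0&B&0\end{bmatrix},\qquad G=B^TQ^{-1}B.
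\end{equation}

Beik and Benzi carried out a spectral and field-of-values analysis of several preconditioners for these systems in \cite{BB2022}. In \cite{BB2023} they introduced
\begin{equation}\label{pre}
\mathcal P_{\gamma,\alpha}=\begin{bmatrix}A_{11}&A_{12}&0\\ 0&A_{22}+\gamma G&(1-\gamma\alpha^{-1})B^T\\ 0&B&-\alpha^{-1}Q\end{bmatrix},\qquad \alpha\ge\gamma>0,
\end{equation}
which can be applied without assembling $A_{22}+\gamma G$. Put $E=A_{12}^TA_{11}^{-1}A_{12}$. Their main result \cite[Theorem 2.1]{BB2023} states that the eigenvalues of $\mathcal M=\bar{\mathcal A}\mathcal P_{\gamma,\alpha}^{-1}$ are real and positive, with
\begin{equation}\label{old}
\frac{\xi^2\alpha\lambda_{\min}(Q)}{\lambda_{\max}(Q)\big((\lambda_{\max}(A_{22})+\lambda_{\max}(E))\lambda_{\min}(Q)+2\alpha\|B\|_2^2\big)}\le\lambda<2+\frac{\lambda_{\max}(E)}{\lambda_{\min}(A_{22})}.
\end{equation}
Here $\xi$ is the infimum of $\|By\|_2$ over unit vectors $y\notin\Ker(B)$. If $p<m$, as in the flow problem, such vectors come arbitrarily close to $\Ker(B)$. Then $\xi=0$, and \eqref{old} does not separate the spectrum from the origin.

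Later papers treat related preconditioners. For the Stokes problem alone, Badahmane, Ratnani and Sadok \cite{BRS} obtain a diagonalizable preconditioned matrix with positive eigenvalues. For a symmetric double saddle point system, Makhdomi, Salkuyeh and Ahmadnasab \cite{MSA} obtain, under a restriction on their parameters, the analogue of the inclusion $\sigma(\mathcal M)\subset(0,1+\lambda_{\max}(E)/\lambda_{\min}(A_{22})]$. Mesh-independent lower bounds for fictitious domain problems are given in \cite{BFHM}. We are not aware of sharp eigenvalue bounds or of GMRES estimates for \eqref{aug}--\eqref{pre}.

In this paper we replace \eqref{old} by an interval for each eigenvalue, and we show that every point of each interval is attained. We also turn the spectral information into GMRES estimates in a weighted norm. No smallness condition on the coupling, such as $A_{22}\succ E$, is needed. All results concern the exactly applied preconditioner.

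Section \ref{sec2} contains the algebraic results. In section \ref{sec3} we apply them to stable conforming discretizations of the 3D Stokes--Darcy problem, and we show by an example that the resulting iteration bound has the optimal order for large $\alpha$. Concluding remarks are given in section \ref{sec4}.

\medskip
\noindent\textbf{Notations.} We write $\sigma(A)$ for the spectrum of $A$ and count eigenvalues with multiplicity. For symmetric matrices, $\succ$ and $\succcurlyeq$ refer to the Loewner order, and $i_+(A)$ and $i_-(A)$ are the numbers of positive and negative eigenvalues. If $A\succ0$, then $\|x\|_A^2=x^TAx$. Stacked column vectors are written $(x;y;z)$. The set of real polynomials $q$ of degree at most $k$ with $q(0)=1$ is denoted by $\Pi_k$.

\section{Main results}\label{sec2}

Let $r=\operatorname{rank}(A_{12})$. Our bounds are expressed through
\[
\tau_1\ge\dots\ge\tau_m\ge0\qquad\text{and}\qquad 0<\mu_1\le\dots\le\mu_p,
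\]
the eigenvalues of $A_{22}^{-1}E$ and of $Q^{-1}BA_{22}^{-1}B^T$, respectively. The eigenvalues $g_1\le\dots\le g_m$ of $\alpha A_{22}^{-1}G$ consist of $m-p$ zeros followed by $\alpha\mu_1,\dots,\alpha\mu_p$. For $t,g\ge0$, consider the quadratic
\[
\chi(\lambda;t,g)=\lambda(\lambda-1)-t\lambda+g(\lambda-1)^2,
\]
which is a rescaling of the one used in \cite{BB2023}. Its roots are
\[
\Lambda_\pm(t,g)=\frac{1+t+2g\pm\sqrt{(1+t)^2+4gt}}{2(1+g)}.
\]
We have $\chi(1;t,g)=-t$, $\chi(1+t;t,g)=gt^2$ and $\Lambda_+\Lambda_-=g/(1+g)$. Hence $0\le\Lambda_-\le g/(1+g)$ and $1\le\Lambda_+\le1+t$.

\begin{theorem}\label{thm1}
Let $\bar{\mathcal A}$ and $\mathcal P_{\gamma,\alpha}$ be given by \eqref{aug} and \eqref{pre}.
\begin{enumerate}
\item[(a)] The matrix $\mathcal M$ is diagonalizable and its spectrum does not depend on $\gamma$. It has the eigenvalue $1$ with multiplicity $n+m-r$, and its other eigenvalues can be listed as
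\[
0<\lambda_1^-\le\dots\le\lambda_p^-<1<\lambda_r^+\le\dots\le\lambda_1^+.
\]
\item[(b)] For $1\le k\le r$ and $1\le k\le p$, respectively,
\begin{align}
\max_{i+j=k+m}\Lambda_+(\tau_i,g_j)&\le\lambda_k^+\le\min_{i+j=k+1}\Lambda_+(\tau_i,g_j),\label{plus}\\
\max_{i+j=k+1}\Lambda_-(\tau_i,\alpha\mu_j)&\le\lambda_k^-\le\min_{i+j=k+m}\Lambda_-(\tau_i,\alpha\mu_j).\label{minus}
\end{align}
In particular, $\lambda_k^+\le1+\tau_k$ and $\lambda_k^-\le\alpha\mu_k/(1+\alpha\mu_k)$, and every $\lambda\in\sigma(\mathcal M)$ satisfies
\begin{equation}\label{ext}
\left(1+\frac{1+\tau_1}{\alpha\mu_1}+\sqrt{\frac{\tau_1}{\alpha\mu_1}}\right)^{-1}\le\Lambda_-(\tau_1,\alpha\mu_1)\le\lambda\le1+\tau_1.
\end{equation}
\item[(c)] Fix $n,m,p,\alpha,\gamma$ and all the numbers $\tau_i$, $\mu_j$. As the blocks range over all matrices with these data, each eigenvalue $\lambda_k^\pm$ takes every value in its interval \eqref{plus} or \eqref{minus}.
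\item[(d)] If $s_1\le\dots\le s_p$ are the eigenvalues of $\alpha Q^{-1}B(A_{22}+E)^{-1}B^T$, then
\[
\frac{s_k}{1+2s_k}<\frac{2s_k}{1+2s_k+\sqrt{1+4s_k}}\le\lambda_k^-\le\frac{s_k}{1+s_k},\qquad 1\le k\le p.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first reduce $\mathcal M$ to a symmetric definite pencil. Set $A_\alpha=A_{22}+\alpha G$ and
\[
F=\begin{bmatrix}-A_{12}\\B\end{bmatrix},\qquad D=\diag(A_{11},\alpha^{-1}Q),\qquad S=\diag(A_{11},0)+FA_\alpha^{-1}F^T,\qquad T=D^{-1}S.
\]
Since $B^T$ is injective, $S\succ0$. Substituting the third block equation into the second, we see that $\mathcal P_{\gamma,\alpha}(x;y;z)=f=(f_1;f_2;f_3)$ is equivalent to
\begin{equation}\label{solve}
A_\alpha y=f_2+(\alpha-\gamma)B^TQ^{-1}f_3,\qquad D(x;z)=(f_1;-f_3)+Fy.
\end{equation}
Let $V$ be the map $f\mapsto(x;z)$ defined by \eqref{solve}. For $w=(x;z)$, let
\begin{equation}\label{U}
Uw=\big(0;\;F^Tw-(1-\gamma\alpha^{-1})B^Tz;\;\alpha^{-1}Qz\big).
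\end{equation}
Then $(\bar{\mathcal A}-\mathcal P_{\gamma,\alpha})(x;y;z)=Uw$ for every $y$. Moreover, \eqref{solve} with $f=Uw$ gives $A_\alpha y=F^Tw$ and $DVUw=(S-D)w$. Therefore
\begin{equation}\label{UV}
\mathcal M=I+UV,\qquad T=I+VU,\qquad \mathcal MU=UT.
\end{equation}
Thus the eigenvalues of $\mathcal M$ are those of $T$ together with $m$ ones. They are positive and independent of $\gamma$.

Next we count eigenvalues by inertia, a classical device for Hermitian pencils and matrix polynomials (see \cite{NN}). For $\lambda>0$, $\lambda\ne1$, define
\[
W(\lambda)=\lambda(\lambda-1)A_{22}-\lambda E+\alpha(\lambda-1)^2G,\qquad D_\lambda=\diag\big((1-\lambda)A_{11},-\lambda\alpha^{-1}Q\big).
\]
The two Schur complements of $\left[\begin{smallmatrix}-A_\alpha&F^T\\F&D_\lambda\end{smallmatrix}\right]$ are $S-\lambda D$ and $-W(\lambda)/(\lambda(\lambda-1))$. Computing $i_+$ of this block matrix in both ways, we find
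\begin{equation}\label{count}
\#\{\text{eigenvalues of $T$ greater than }\lambda\}=
\begin{cases}i_-(W(\lambda)),&\lambda>1,\\ n+i_+(W(\lambda)),&0<\lambda<1.\end{cases}
\end{equation}

(a) For $\lambda>1$ the matrix $W(\lambda)$ is positive definite on $\Ker(E)$, and $W(\lambda)\to-E$ as $\lambda\to1$. So $i_-(W(\lambda))=r$ for $\lambda$ slightly larger than $1$. For $\lambda$ slightly smaller than $1$, we have $W(\lambda)\preccurlyeq(1-\lambda)(\alpha(1-\lambda)G-\lambda A_{22})\prec0$. By \eqref{count}, $T$ has exactly $r$ eigenvalues above $1$ and exactly $p$ below $1$.

The matrix $T$ is diagonalizable. By \eqref{UV}, $U$ maps each eigenspace of $T$ with $\lambda\neq1$ injectively into the corresponding eigenspace of $\mathcal M$. Also $\operatorname{rank}(\mathcal M-I)\le\operatorname{rank}(U)\le r+p$, so the eigenvalue $1$ has $n+m-r$ independent eigenvectors. This proves (a).

(b) Let $\omega_1(\lambda)\le\dots\le\omega_m(\lambda)$ be the eigenvalues of $A_{22}^{-1/2}W(\lambda)A_{22}^{-1/2}$. By \eqref{count} and (a),
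\begin{equation}\label{sign}
\begin{aligned}
\lambda<\lambda_k^+&\iff\omega_k(\lambda)<0&&(\lambda>1),\\
\lambda<\lambda_k^-&\iff\omega_{m-p+k}(\lambda)>0&&(0<\lambda<1).
\end{aligned}
\end{equation}
Weyl's inequalities for a sum of two symmetric matrices \cite[Theorem 4.3.1]{HJ} give
\begin{equation}\label{weyl}
\max_{i+j=l+1}\chi(\lambda;\tau_i,g_j)\le\omega_l(\lambda)\le\min_{i+j=l+m}\chi(\lambda;\tau_i,g_j),\qquad 1\le l\le m.
\end{equation}
For $\lambda>1$, we have $\chi<0$ if and only if $\lambda<\Lambda_+$. Take $l=k$. The left side of \eqref{weyl} is then negative exactly when $\lambda$ is below the upper bound in \eqref{plus}. The right side is negative exactly when $\lambda$ is below the lower bound in \eqref{plus}. Together with \eqref{sign}, this proves \eqref{plus}.

For $0<\lambda<1$, we have $\chi>0$ if and only if $\lambda<\Lambda_-$. Take $l=m-p+k$, and recall that $g_{m-p+j}=\alpha\mu_j$ and $\Lambda_-(t,0)=0$. The left (right) side of \eqref{weyl} is positive exactly when $\lambda$ is below the lower (upper) bound in \eqref{minus}. This proves \eqref{minus}. The first inequality in \eqref{ext} follows from
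\[
\frac1{\Lambda_-(t,g)}=\frac{1+t+2g+\sqrt{(1+t)^2+4gt}}{2g}\le1+\frac{1+t}g+\sqrt{\frac tg}.
\]

(c) Let $A_{11}$, $A_{22}$ and $Q$ be identity matrices, and let
\[
B=[\,0\;\;\diag(\sqrt{\mu_1},\dots,\sqrt{\mu_p})\,],\qquad A_{12}=\Sigma Z,
\]
where $\Sigma^T\Sigma=\diag(\tau_1,\dots,\tau_m)$ and $Z\in SO(m)$. Given a permutation $\pi$, a suitable signed permutation matrix $Z$ makes $W(\lambda)$ diagonal, with entries $\chi(\lambda;\tau_i,g_{\pi(i)})$.

If $\pi(i)=l+1-i$ for $i\le l$, then $l$ of these entries are at most the left side of \eqref{weyl}. The left inequality is then an equality for all $\lambda$. If $\pi(i)=l+m-i$ for $i\ge l$, then $m-l+1$ entries are at least the right side, and the right inequality is an equality for all $\lambda$. By \eqref{sign}, each endpoint in \eqref{plus} and \eqref{minus} is attained. The intermediate values are attained because $SO(m)$ is connected and $\lambda_k^\pm$ is continuous in $Z$.

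(d) For $0<\lambda<1$,
\[
\alpha(1-\lambda)^2G-\lambda(A_{22}+E)\preccurlyeq W(\lambda)\preccurlyeq(1-\lambda)\big(\alpha(1-\lambda)G-\lambda(A_{22}+E)\big).
\]
The $s_j$ are the nonzero eigenvalues of $\alpha(A_{22}+E)^{-1}G$. If $s_k(1-\lambda)^2>\lambda$, the matrix on the left has at least $p-k+1$ positive eigenvalues, so $\lambda<\lambda_k^-$ by \eqref{sign}. This gives the lower bound. For $\lambda=s_k/(1+s_k)$, the matrix on the right has at most $p-k$ positive eigenvalues, so $\lambda_k^-\le\lambda$.
\end{proof}

\begin{remark}
Both sides of \eqref{old} are strictly improved for every system \eqref{sys}. Since $\tau_1\le\lambda_{\max}(E)/\lambda_{\min}(A_{22})$, the upper bound drops by at least one. The lower bound is improved even if $\xi$ is read as the smallest singular value of $B$. Indeed, in that case
\[
s_1\ge\frac{\alpha\xi^2}{\lambda_{\max}(Q)(\lambda_{\max}(A_{22})+\lambda_{\max}(E))},
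\]
so the left side of \eqref{old} is at most $(s_1^{-1}+2)^{-1}$, and (d) applies. For $A_{12}=0$, \eqref{minus} reduces to the formula $\lambda_k^-=\alpha\mu_k/(1+\alpha\mu_k)$ familiar from two-by-two systems \cite{BO}.
\end{remark}

\begin{remark}
The augmented Lagrangian preconditioner $\mathcal P_\gamma$ of \cite{BB2022} is obtained from $\mathcal P_{\gamma,\gamma}$ by replacing the $(2,3)$ block by $B^T$ and the $(3,2)$ block by zero. Eliminating the first block unknown from $\bar{\mathcal A}-\lambda\mathcal P_\gamma$ and from $\bar{\mathcal A}-\lambda\mathcal P_{\gamma,\gamma}$ leaves two matrices that are transposes of each other. Hence our eigenvalue bounds, with $\alpha=\gamma$, hold for $\mathcal P_\gamma$ as well.
\end{remark}

The next result takes into account the relative position of $\Ker(A_{12})$ and $\Ker(B)$, and describes the effect of increasing $\alpha$.

\begin{theorem}\label{thm2}
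Let $\mathcal Y\subset\Ker(A_{12})$ be a subspace of dimension $p-d$. Suppose that $y^TGy\ge\mu_0\,y^TA_{22}y$ on $\mathcal Y$, where $0<\mu_0\le\mu_p$. Then, for all $\alpha$,
\begin{align}
\frac{\alpha\mu_0}{1+\alpha\mu_0}&\le\lambda_k^-\le\frac{\alpha\mu_k}{1+\alpha\mu_k},&& d<k\le p,\label{cl1}\\
1+\frac{\mu_0}{4\mu_p}\tau_{k+d}&\le\lambda_k^+\le1+\tau_k,&& 1\le k\le r-d.\label{cl2}
\end{align}
The smallest possible $d$ is $d_0=p-\dim B(\Ker(A_{12}))$. There are $\delta_1\ge\dots\ge\delta_{d_0}>0$ such that, for fixed blocks,
\begin{equation}\label{cl3}
\lim_{\alpha\to\infty}\sqrt\alpha\,(1-\lambda_k^-)=\lim_{\alpha\to\infty}\sqrt\alpha\,(\lambda^+_{r-d_0+k}-1)=\delta_k,\qquad 1\le k\le d_0.
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorem \ref{thm1}. If $0<\lambda<\alpha\mu_0/(1+\alpha\mu_0)$, then $W(\lambda)$ is positive definite on $\mathcal Y$, and \eqref{sign} yields \eqref{cl1}.

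The space $\Ker(B)\oplus\mathcal Y$ has codimension $d$. It therefore contains a $k$-dimensional subspace on which $y^TEy\ge\tau_{k+d}\|y\|_{A_{22}}^2$. Write a vector of this subspace as $y=v+y_0$, with $v\in\Ker(B)$ and $y_0\in\mathcal Y$. Then
\[
\mu_0\|y_0\|_{A_{22}}^2\le y_0^TGy_0=y^TGy\le\mu_p\|y\|_{A_{22}}^2,
\]
so $\|v\|^2_{A_{22}}\le4(\mu_p/\mu_0)\|y\|^2_{A_{22}}$, while $v^TEv=y^TEy$. Since $\tau_{k+d}>0$, the vectors $v$ form a $k$-dimensional space. On this space $W(\lambda)$ is negative definite whenever $0<\lambda-1<\mu_0\tau_{k+d}/(4\mu_p)$. This proves \eqref{cl2}.

A subspace of $\Ker(A_{12})$ admits a constant $\mu_0$ exactly when $B$ is injective on it, which gives the value of $d_0$. Let $\mathcal N=\Ker(B)\cap\Ker(A_{12})$. Its $A_{22}$-orthogonal complement $\mathcal N'$ has dimension $p+r-d_0$. The form $W(\lambda)$ is block diagonal with respect to $\mathcal N\oplus\mathcal N'$. On $\mathcal N$ it equals $\lambda(\lambda-1)A_{22}$, which contributes nothing to \eqref{count}.

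On $\mathcal N'$ we have $G+E\succ0$, so $G$ and $E$ can be diagonalized simultaneously by congruence. There are $r-d_0$ coordinates in which $G$ vanishes and $p-d_0$ in which $E$ vanishes. In the other $d_0$ coordinates, denote the ratios of the entries of $E$ to those of $G$ by $\delta_k^2$. For fixed $t>0$ different from all $\delta_k$, the form $W(1\pm t/\sqrt\alpha)$ tends to $t^2G-E$, which is nonsingular on $\mathcal N'$. Hence, for large $\alpha$,
\[
i_-\big(W(1+t/\sqrt\alpha)\big)=r-d_0+\#\{k:\delta_k>t\},\qquad
i_+\big(W(1-t/\sqrt\alpha)\big)=p-\#\{k:\delta_k>t\}.
\]
Now \eqref{cl3} follows from \eqref{count}.
\end{proof}

\begin{remark}
As $\alpha\to\infty$, the eigenvalues different from $1$ thus form three groups. Exactly $p-d_0$ of them approach $1$ at the rate $\alpha^{-1}$, exactly $2d_0$ approach it at the rate $\alpha^{-1/2}$, and the remaining $r-d_0$ stay away from it. This makes precise the clustering discussed in \cite[Remark 2.1]{BB2023}.
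\end{remark}

Since $\mathcal M$ is in general not normal, a further argument is needed to pass from eigenvalues to convergence. Let $\mathcal H=\diag(A_{11},A_\alpha,\alpha^{-1}Q)$, and consider right-preconditioned GMRES in the norm $\|\cdot\|_{\mathcal H^{-1}}$. Its worst-case relative residual after $k$ steps is
\[
\rho_k=\max_{f\neq0}\,\min_{q\in\Pi_k}\frac{\|q(\mathcal M)f\|_{\mathcal H^{-1}}}{\|f\|_{\mathcal H^{-1}}}.
\]

\begin{theorem}\label{thm3}
For all $\alpha\ge\gamma>0$ and $k\ge1$,
\begin{equation}\label{gm}
\frac14\min_{q\in\Pi_k}\ \max_{\lambda\in\sigma(\mathcal M),\,\lambda\ge2}|q(\lambda)|\le\rho_k\le3\min_{q\in\Pi_{k-1}}\ \max_{\lambda\in\sigma(\mathcal M)}(1+\lambda)|q(\lambda)|,
\end{equation}
where an empty maximum is zero. In particular, with $a=\Lambda_-(\tau_1,\alpha\mu_1)$ and $b=1+\tau_1$,
\[
\rho_k\le6(1+b)\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{k-1}.
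\]
\end{theorem}

\begin{proof}
For $w=(x;z)$, put $|z|^2=\alpha^{-1}z^TQz$ and $e=\|F^Tw\|_{A_\alpha^{-1}}$. Then $\|w\|_D^2=\|x\|_{A_{11}}^2+|z|^2$ and $\|w\|_S^2=\|x\|_{A_{11}}^2+e^2$. From $A_\alpha\succcurlyeq\alpha G$ we get $\|B^Tz\|_{A_\alpha^{-1}}\le|z|$. So \eqref{U} and the triangle inequality give
\begin{equation}\label{Ub}
\tfrac12e^2\le\|Uw\|_{\mathcal H^{-1}}^2\le2e^2+3|z|^2\le3\|w\|_{S+D}^2.
\end{equation}
In the same way, the vector $y$ in \eqref{solve} satisfies $\|y\|_{A_\alpha}\le\sqrt2\|f\|_{\mathcal H^{-1}}$. Hence, for every $w$,
\[
w^TDVf\le\big(\|w\|_D+\sqrt2\|w\|_S\big)\|f\|_{\mathcal H^{-1}}\le\sqrt3\,\|w\|_{S+D}\|f\|_{\mathcal H^{-1}},
\]
that is, $\|DVf\|_{(S+D)^{-1}}\le\sqrt3\|f\|_{\mathcal H^{-1}}$. Expansion in a $D$-orthonormal eigenbasis of $T$ shows that
\[
\|q(T)w\|_{S+D}\le\max_{\lambda\in\sigma(T)}(1+\lambda)|q(\lambda)|\;\|Dw\|_{(S+D)^{-1}}.
\]
By \eqref{UV}, $(I-\mathcal M)q(\mathcal M)=-Uq(T)V$. For $q\in\Pi_{k-1}$ we have $(1-\lambda)q(\lambda)\in\Pi_k$, so these three estimates give the upper bound in \eqref{gm}. The last assertion follows from \eqref{ext} on choosing the scaled Chebyshev polynomial of $[a,b]$.

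For the lower bound, let $\mathcal W$ be spanned by the eigenvectors of $T$ with $\lambda\ge2$. On $\mathcal W$ we have $\|w\|_S^2\ge2\|w\|_D^2$, that is, $e^2\ge\|x\|_{A_{11}}^2+2|z|^2$. So \eqref{Ub} implies
\[
\tfrac12\|w\|_S\le\|Uw\|_{\mathcal H^{-1}}\le2\|w\|_S,\qquad w\in\mathcal W.
\]
For a self-adjoint matrix $A$, it is known \cite{GG} that
\[
\max_{\|w\|=1}\min_{q\in\Pi_k}\|q(A)w\|=\min_{q\in\Pi_k}\max_{\lambda\in\sigma(A)}|q(\lambda)|.
\]
We apply this to the restriction of $T$ to $\mathcal W$, in the $S$-inner product, and take $f=Uw$ for a maximizing $w$. Since $q(\mathcal M)f=Uq(T)w$, the lower bound follows.
\end{proof}

Two practical comments conclude this section. First, the upper bounds of Theorem \ref{thm3} hold for GMRES in the Euclidean norm after multiplication by $\operatorname{cond}_2(\mathcal H)^{1/2}$, a factor which may depend on the mesh. Second, as with the block triangular preconditioner of Bramble and Pasciak \cite{BP}, short recurrences are available. By \eqref{UV}, the vector $w=(u_1;u_3)$ solves $Tw=V\bar b$, and $u=\mathcal P_{\gamma,\alpha}^{-1}(\bar b-Uw)$. The conjugate gradient method in the $D$-inner product applies to this equation, with one exact solve with $\mathcal P_{\gamma,\alpha}$ per step.

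\section{The 3D Stokes--Darcy problem}\label{sec3}

Let $\Omega_S,\Omega_D\subset\mathbb R^3$ be disjoint bounded Lipschitz domains. Their interface $\Gamma$ is assumed to consist of finitely many nonoverlapping bi-Lipschitz images of triangles, and $\bn$ denotes the outer normal of $\Omega_S$. Darcy pressures belong to the space $X\subset H^1(\Omega_D)$ of functions vanishing on a part $\Gamma_0$ of $\partial\Omega_D\setminus\Gamma$. Velocities belong to the space $Y\subset H^1(\Omega_S)^3$ defined by no-slip ($\bv=0$) or slip ($\bv\cdot\bn=0$) conditions on $\partial\Omega_S\setminus\Gamma$.

We take finite-dimensional spaces $X_h\subset X$, $Y_h\subset Y$ and $Z_h\subset L^2(\Omega_S)$. The blocks $A_{11}$ and $A_{22}$ represent
\[
a_D(\varphi,\psi)=\int_{\Omega_D}K\nabla\varphi\cdot\nabla\psi,\qquad
a_S(\bu,\bv)=2\nu\int_{\Omega_S}\varepsilon(\bu):\varepsilon(\bv)+\beta\int_\Gamma\bu_t\cdot\bv_t,
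\]
while $A_{12}$ and $B$ represent $-\int_\Gamma\psi\,\bu\cdot\bn$ and $-\int_{\Omega_S}z\dv\bu$. Here $K$ is a bounded, symmetric and uniformly positive definite conductivity, $\nu>0$ is the viscosity, and $\beta\ge0$ is the Beavers--Joseph--Saffman coefficient. We write $\varepsilon$ for the symmetric gradient, $\bu_t$ for the tangential part of $\bu$, and $M_p$ for the mass matrix of $Z_h$. We assume that, for some $\kappa>0$ and $c_0>0$:
\begin{enumerate}
\item[(A1)] $a_D(\psi,\psi)\ge c_0\kappa\|\psi\|^2_{H^{1/2}(\Gamma)}$ on $X$, and $a_S(\bv,\bv)\ge c_0\nu\|\bv\|^2_{H^1(\Omega_S)}$ on $Y$.
\item[(A2)] $c_0M_p\preccurlyeq Q\preccurlyeq c_0^{-1}M_p$, the space $Z_h$ contains the constants, and
\[
\sup_{0\neq\bv\in Y_h}\frac{\int_{\Omega_S}z\dv\bv}{a_S(\bv,\bv)^{1/2}}\ge c_0\nu^{-1/2}\|z\|_{L^2(\Omega_S)},\qquad z\in Z_h.
\]
If $z$ has mean zero, the same holds with $Y_h\cap H_0^1(\Omega_S)^3$ in place of $Y_h$.
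\end{enumerate}
Assumption (A1) collects the trace, Poincar\'e and Korn inequalities, and (A2) expresses inf-sup stability. For the first part of (A1), it suffices that $K\succcurlyeq\kappa I$ on a Lipschitz subdomain whose boundary contains $\Gamma$ and a piece of $\Gamma_0$. Nearly impermeable inclusions outside this subdomain therefore do not affect our bounds.

From now on, $c$ and $C$ denote positive constants that depend only on the geometry and on $c_0$. We set
\[
\theta=(\nu\kappa)^{-1},\qquad k(\epsilon)=\min\{k:\rho_k\le\epsilon\}.
\]

\begin{theorem}\label{thm4}
Under (A1) and (A2),
\[
\frac1{\lambda_1^-}\le1+C\left(\frac{\nu}{\alpha}+\frac1{\alpha\kappa}+\frac1{\sqrt{\alpha\kappa}}\right),\qquad
\frac1{\lambda_k^-}\le1+\frac{C\nu}\alpha\quad(k\ge2),\qquad
\lambda_k^+\le1+\frac{C\theta}k\quad(k\ge1).
\]
If moreover $\alpha\ge\nu$ and $0<\epsilon<1$, then
\begin{equation}\label{iter}
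k(\epsilon)\le C\big(L+\theta^{1/3}L^{2/3}\big),\qquad L=\log\frac{2+(\alpha\kappa)^{-1}}\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
By (A2), $\mu_1\ge c_0^3/\nu$. The space $Y_h\cap H_0^1(\Omega_S)^3$ lies in $\Ker(A_{12})$. By the second part of (A2) and the Courant--Fischer theorem, the pencil $(G,A_{22})$ restricted to this space has $p-1$ eigenvalues that are at least $c_0^3/\nu$. Thus \eqref{cl1} holds with $d=1$ and $\mu_0=c_0^3/\nu$. By (A1) and the trace theorem, $\tau_1\le C\theta$, and the bound on $\lambda_1^-$ follows from \eqref{ext}.

For an integer $J\ge1$, divide $\Gamma$ into at most $CJ^2$ patches of diameter at most $C/J$ and area at least $c/J^2$. If a function $f$ has mean zero on a patch $P$, then
\[
\int_Pf^2=\frac1{2|P|}\int_P\int_P|f(\bx)-f(\bx')|^2\le\frac CJ\int_P\int_P\frac{|f(\bx)-f(\bx')|^2}{|\bx-\bx'|^3}.
\]
Require $\psi$ and the three components of $\bu$ to have mean zero on every patch. Summation over the patches and (A1) then give
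\[
\Big|\int_\Gamma\psi\,\bu\cdot\bn\Big|\le\frac{C\sqrt\theta}J\,a_D(\psi,\psi)^{1/2}a_S(\bu,\bu)^{1/2}.
\]
So $A_{11}^{-1/2}A_{12}A_{22}^{-1/2}$, whose nonzero singular values are $\sqrt{\tau_1},\dots,\sqrt{\tau_r}$, is within $C\sqrt\theta/J$ of a matrix of rank at most $CJ^2$. Consequently $\lambda_k^+-1\le\tau_k\le C\theta/k$.

To prove \eqref{iter}, we remove outlying eigenvalues by polynomial factors, in the manner of \cite{AL}. Let $j=\lceil\theta^{1/3}L^{2/3}\rceil$ and $b=2+C\theta/j$, so that at most $j$ eigenvalues exceed $b$. Since $\alpha\ge\nu$, all other eigenvalues, except possibly $\lambda_1^-$, lie in $[a,b]$ with $a=c\le1$. Put $N=\lceil\sqrt b\rceil$, and let $q_1\in\Pi_{N-1}$ be the Fej\'er polynomial defined by
\[
q_1(b\sin^2t)=\left(\frac{\sin Nt}{N\sin t}\right)^2.
\]
On $[0,b]$ we have $0\le q_1\le1$ and $\lambda q_1(\lambda)\le1$. Let $q_2\in\Pi_l$ be the scaled Chebyshev polynomial of $[a,b]$, so that $|q_2|\le2\exp(-2l\sqrt{a/b})$ on this interval. We use \eqref{gm} with
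\[
q(\lambda)=q_1(\lambda)^2\,q_2(\lambda)\Big(1-\frac\lambda{\lambda_1^-}\Big)\prod_{\lambda_i^+>b}\Big(1-\frac\lambda{\lambda_i^+}\Big).
\]
It vanishes at all eigenvalues outside $[a,b]$, and $|1-\lambda/\lambda_1^-|\le(1+\lambda)/\lambda_1^-$. Hence
\[
\rho_{j+2N+l}\le\frac{24}{\lambda_1^-}\exp\big(-2l\sqrt{a/b}\big).
\]
The right side is at most $\epsilon$ for $l=\lceil C\sqrt b\,L\rceil$. Since $L\ge\log2$ and $\sqrt b\,L\le C(L+\theta^{1/3}L^{2/3})$, we obtain \eqref{iter}.
\end{proof}

\begin{remark}
It is known that solvers which decouple the two flows slow down as $\nu\kappa\to0$ \cite{DQ}, and parameter-robust preconditioners have been built from fractional interface operators \cite{BKKM}. Small outlying eigenvalues also occur for the formulation studied in \cite{HKMW}. For $\mathcal P_{\gamma,\alpha}$, the Chebyshev bound based on $\tau_1\le C\theta$ gives no better than $\theta^{1/2}$ iterations. The gain in \eqref{iter} comes from having a bound for each eigenvalue.
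\end{remark}

We now show that \eqref{iter} cannot be improved in general. Let $\mathcal C$ be the wedge of points whose azimuth $\omega$ about the $x_3$-axis satisfies $0<\omega<\pi/\sqrt2$, and let
\begin{equation}\label{wedge}
\Omega_S=\{\bx\in\mathcal C:|\bx|<1\},\qquad\Omega_D=\{\bx\in\mathcal C:1<|\bx|<2\},\qquad K=\kappa I,\qquad\beta\ge\nu,\qquad Q=M_p.
\end{equation}
We let $\Gamma_0$ be the outer spherical surface, and we impose the slip condition on the two flat walls of $\Omega_S$. The irrational opening angle serves to spread the eigenvalues evenly.

Assumption (A1) holds by Korn's inequality, because no nonzero rigid motion has $\bv_t=0$ on $\Gamma$. We consider any family of spaces that satisfies (A2) and approximates every element of $X\times Y\times L^2(\Omega_S)$ as $h\to0$. Such families exist. Indeed, one can enlarge $Y_h$ by the field $\bx$ and by the images of the mean-zero elements of $Z_h$ under a bounded right inverse of the divergence on $H_0^1(\Omega_S)^3$.

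\begin{theorem}\label{thm5}
For the problem \eqref{wedge} and such a family of spaces, let $\alpha\ge\gamma>0$ be arbitrary. If $h$ is sufficiently small, depending on $\nu,\kappa,\beta,\alpha$, then
\begin{equation}\label{low}
\rho_k\ge\tfrac18\exp\big(-Ck^{3/2}\theta^{-1/2}\big),\qquad1\le k\le c\,\theta^{2/3}.
\end{equation}
If in addition $\alpha\ge1/\kappa$ and $e^{-\sqrt\theta}\le\epsilon\le1/16$, then
\[
c\,\theta^{1/3}\log^{2/3}(1/\epsilon)\le k(\epsilon)\le C\,\theta^{1/3}\log^{2/3}(1/\epsilon).
\]
\end{theorem}

\begin{proof}
In proving \eqref{low} we may assume that $\theta$ is large, since otherwise the range of $k$ is empty for small $c$.

\emph{Step 1: eigenfunctions of the continuous problem.} Call $\ell=i+j\sqrt2$ admissible if $i\ge0$ and $j\ge3$ are integers. With $\mu=j\sqrt2$ and the Gegenbauer polynomial $C_i^{(\mu+1/2)}$, the function
\[
\Phi(\bx)=(x_1^2+x_2^2)^{\mu/2}\cos(\mu\omega)\,|\bx|^i\,C_i^{(\mu+1/2)}(x_3/|\bx|)
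\]
is harmonic and homogeneous of degree $\ell$. It is even across both walls, and it is of class $C^4$ on $\overline{\mathcal C}$ because $\mu>4$. For $\lambda>1$, put
\[
\zeta=\alpha\Big(1-\frac1\lambda\Big),\qquad\eta=\frac\nu{\nu+\zeta},\qquad\varrho=\frac{\ell-1}{\ell-1+\beta/(2\nu)},\qquad t=2^{-2\ell-1},
\]
\[
a_0=(2\ell+3)(\ell+1),\quad a_1=\ell+3+2\eta,\quad a_2=2\ell+(4\ell+2)\eta,\quad a_3=\varrho\,\frac{3-(2\ell-1)\eta}{\ell-1}.
\]
Following the classical solution of the elastic sphere by solid harmonics \cite{Love}, we take
\[
\bu=\big(a_1(1-|\bx|^2)+a_3\big)\nabla\Phi+a_2\Phi\,\bx.
\]
Using $\bx\cdot\nabla\Phi=\ell\Phi$, one finds $\Delta\bu=-2a_0\nabla\Phi$ and $\dv\bu=2\eta a_0\Phi$. Hence the stress $\mathbf S=2\nu\varepsilon(\bu)+\zeta(\dv\bu)I$ has zero divergence. On the walls, $\bu\cdot\bn$ and $(\mathbf S\bn)_t$ vanish by symmetry. On $\Gamma$, with $\nabla_\Gamma$ the surface gradient,
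\begin{align*}
\bu&=a_3\nabla_\Gamma\Phi+(\ell a_3+a_2)\Phi\,\bn,\\
\varepsilon(\bu)\bn&=\big((\ell-1)a_3+(2\ell-1)\eta-3\big)\nabla_\Gamma\Phi+\big(\ell(\ell-1)a_3-2a_2+2\eta a_0\big)\Phi\,\bn.
\end{align*}
Define
\[
N_1=\ell a_3+a_2,\qquad N_2=\ell(\ell-1)a_3-2a_2+(1+\eta)a_0,\qquad N_3=\frac{\ell+1+\ell t}{1-t}.
\]
The choice of $a_3$ and the identity $\zeta\eta=\nu(1-\eta)$ give $\mathbf S\bn+\beta\bu_t=2\nu N_2\Phi\,\bn$ and $\bu\cdot\bn=N_1\Phi$ on $\Gamma$. The function
\[
\varphi=2\nu N_2\,\Phi\,\frac{|\bx|^{-2\ell-1}-t}{1-t}
\]
is harmonic, vanishes on $\Gamma_0$ and has zero normal derivative on the walls. On $\Gamma$ it satisfies $\varphi=2\nu N_2\Phi$ and $-\bn\cdot\nabla\varphi=N_3\varphi$. Integration by parts now shows that
\begin{equation}\label{cont}
(\lambda-1)a_D(\varphi,\psi)=\int_\Gamma\psi\,\bu\cdot\bn,\qquad
a_S(\bu,\bv)+\zeta\int_{\Omega_S}\dv\bu\,\dv\bv=\int_\Gamma\varphi\,\bv\cdot\bn
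\end{equation}
for all $\psi\in X$ and $\bv\in Y$, provided that
\begin{equation}\label{disp}
(\lambda-1)\Psi(\ell,\eta)=\theta,\qquad\text{where }\Psi=2N_2N_3/N_1.
\end{equation}

\emph{Step 2: passage to the discrete problem.} Suppose that $\lambda>1$ satisfies \eqref{disp} with an admissible $\ell$; then $\varphi\ne0$. Let $x$ and $y$ be the coefficient vectors of discrete functions that converge to $\varphi$ and $\bu$ in $H^1$. Put $w=(x;\alpha\lambda^{-1}Q^{-1}By)$. From $S-\lambda D=D_\lambda+FA_\alpha^{-1}F^T$ we get
\[
(S-\lambda D)w=-(f_1;0)-FA_\alpha^{-1}f_2,
\]
where $f_1=(\lambda-1)A_{11}x+A_{12}y$ and $f_2=A_{12}^Tx+(A_{22}+\zeta G)y$.

Since $Q=M_p$, the matrix $G$ represents $\int_{\Omega_S}(P_h\dv\bu)\dv\bv$, where the $L^2$-projection $P_h$ onto $Z_h$ converges strongly to the identity. So \eqref{cont} implies that $\|f_1\|_{A_{11}^{-1}}$ and $\|f_2\|_{A_\alpha^{-1}}$ tend to zero as $h\to0$. Furthermore, $F^TD^{-1}F=E+\alpha G\preccurlyeq(1+C\theta)A_\alpha$, and $\|w\|_D$ stays away from zero. As $T$ is self-adjoint in the $D$-inner product,
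\[
\operatorname{dist}(\lambda,\sigma(\mathcal M))\le\frac{\|(S-\lambda D)w\|_{D^{-1}}}{\|w\|_D}\longrightarrow0\qquad(h\to0).
\]

\emph{Step 3: gaps in the spectrum.} Every large real number $\ell_*$ is within $C/\ell_*$ of an admissible $\ell$. To see this, note that consecutive denominators of the convergents of $\sqrt2$ have ratio at most $3$. So there is a reduced fraction $P/J$ with $\ell_*/6\le J\le\ell_*/2$ and $|\sqrt2-P/J|<J^{-2}$. Modulo $1$, each point of the grid $3\sqrt2+J^{-1}\mathbb Z$ is then within $1/J$ of some $j\sqrt2$ with $3\le j\le J+2$. This gives $|i+j\sqrt2-\ell_*|\le2/J$ for some such $j$ and some integer $i$, and $i\ge0$ because $j\sqrt2\le\ell_*-1$.

Now regard $\ell$ as a real variable. The quotient $\Psi/\ell^2$ is a rational function of $(1/\ell,t,\eta,\varrho)$. At $1/\ell=t=0$ it is regular for all $\eta,\varrho\in[0,1]$, with value
\[
\frac{2(1+\eta-\eta\varrho)}{1+2\eta-\eta\varrho}\in[1,2].
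\]
Also $|\partial_\ell\varrho|\le1/(\ell-1)$. By compactness there is an absolute constant $\ell_0$ such that, for $\ell\ge\ell_0$ and all $\eta$ and $\beta$,
\[
\ell^2/2\le\Psi\le3\ell^2,\qquad|\partial_\ell\log\Psi|\le C/\ell,\qquad|\partial_\eta\log\Psi|\le C.
\]
Moreover, $(\lambda-1)|d\eta/d\lambda|=\eta(1-\eta)/\lambda$. Hence there is an absolute constant $\lambda_0\ge4$ such that, for $\lambda\ge\lambda_0/2$ and $\ell\ge\ell_0$, the function
\[
\Xi(\ell,\lambda)=\log\big((\lambda-1)\Psi(\ell,\eta(\lambda))/\theta\big)
\]
has derivative at least $1/2$ with respect to $\log(\lambda-1)$.

Let $\lambda_0\le\lambda_*\le c\theta$, with $c$ small. By the intermediate value theorem, $\Xi(\ell_*,\lambda_*)=0$ for some real $\ell_*\ge\ell_0+1$, and necessarily $\ell_*^2\ge\theta/(3\lambda_*)$. For an admissible $\ell$ within $C/\ell_*$ of $\ell_*$, we have $|\Xi(\ell,\lambda_*)|\le C\ell_*^{-2}\le C\lambda_*/\theta$. So \eqref{disp} has a solution $\lambda$ with $|\lambda-\lambda_*|\le C\lambda_*^2/\theta$. We apply Step 2 to these solutions for a finite grid of values $\lambda_*$ with spacing $1/\theta$. For all small $h$, this yields
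\begin{equation}\label{gap}
\operatorname{dist}(\lambda_*,\sigma(\mathcal M))\le C\lambda_*^2/\theta,\qquad\lambda_0\le\lambda_*\le c\theta.
\end{equation}

Let $\mathcal S=\{\sqrt{\lambda-\lambda_0}:\lambda\in\sigma(\mathcal M),\ \lambda\ge\lambda_0\}$. Take $\lambda_*=\lambda_0+s^2$ with $C_1\theta^{-1/2}\le s\le c_1\sqrt\theta$, where $C_1$ is large and $c_1$ is small. By \eqref{gap}, there is an eigenvalue $\lambda$ with $|\lambda-\lambda_*|\le C(1+s^4)/\theta\le s^2$. Then $\lambda\ge\lambda_0$ and $|\sqrt{\lambda-\lambda_0}-s|\le|\lambda-\lambda_*|/s$. Using the triangle inequality for smaller $s$, we arrive at
\begin{equation}\label{gap2}
\operatorname{dist}(s,\mathcal S)\le C\big(\theta^{-1/2}+s^3/\theta\big),\qquad0\le s\le c_1\sqrt\theta.
\end{equation}

\emph{Step 4: polynomials that are small on the spectrum.} Put $R=c_2\sqrt{\theta/k}$. If $c_2$ is small and $k\le c\,\theta^{2/3}$ with $c$ small in terms of $c_2$, then \eqref{gap2} shows that every point of $[0,3R]$ is within $R/(8k)$ of $\mathcal S$. Given $q\in\Pi_k$, define
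\[
f(s)=q(\lambda_0+s^2)\left(\frac{\sin(s/R)}{s/R}\right)^{4k},\qquad M=\max_{s\in\mathbb R}|f(s)|.
\]
The function $f$ is even, entire of exponential type $4k/R$, and tends to zero along the real axis. Two classical inequalities for such functions \cite[Theorems 11.1.2 and 6.2.4]{Boas} state that
\begin{equation}\label{bern}
|f'(s)|\le(4k/R)M,\qquad|f(\mathrm is)|\le e^{4k|s|/R}M\qquad(s\in\mathbb R).
\end{equation}

On $[-R,R]$ we have $|q(\lambda_0+s^2)|\le M(\sin1)^{-4k}$. By Chebyshev's growth bound for polynomials of degree $2k$, the same estimate holds for $|s|\ge R$ with the extra factor $(2|s|/R)^{2k}$. Since $3\sin^21>2$, it follows that
\[
|f(s)|\le\left(\frac{2R}{|s|\sin^21}\right)^{2k}M<M,\qquad|s|\ge3R.
\]
So $M$ is attained in $[0,3R]$. By the first inequality in \eqref{bern}, $|f|\ge M/2$ at some point of $\mathcal S$. Thus $|q(\lambda)|\ge M/2$ at some eigenvalue $\lambda\ge\lambda_0$. On the other hand, $|f(\mathrm i\sqrt{\lambda_0})|\ge|q(0)|=1$, so the second inequality gives $M\ge\exp(-4k\sqrt{\lambda_0}/R)$. The lower bound in \eqref{gm} now proves \eqref{low}.

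Finally, let $e^{-\sqrt\theta}\le\epsilon\le1/16$. By \eqref{low}, either $k(\epsilon)>c\,\theta^{2/3}$ or $k(\epsilon)^{3/2}\ge c\sqrt\theta\log(1/(8\epsilon))$. In both cases $k(\epsilon)\ge c\,\theta^{1/3}\log^{2/3}(1/\epsilon)$. The range of $\epsilon$ forces $\theta>1$, so $\alpha\ge1/\kappa$ implies $\alpha\ge\nu$. The matching upper bound then follows from \eqref{iter}, since $L\le C\log(1/\epsilon)\le C\sqrt\theta$.
\end{proof}

\section{Conclusions}\label{sec4}

For the exactly applied preconditioner $\mathcal P_{\gamma,\alpha}$, we have found the exact range of each eigenvalue in terms of the spectra of $A_{22}^{-1}E$ and $Q^{-1}BA_{22}^{-1}B^T$. We have also shown that the eigenvalues control GMRES in a weighted norm, with absolute constants. For stable conforming discretizations of the 3D Stokes--Darcy problem and $\alpha\ge\max\{\nu,1/\kappa\}$, a fixed tolerance is reached in $O(1+(\nu\kappa)^{-1/3})$ iterations on every mesh. The wedge example shows that no choice of $\alpha$ and $\gamma$ lowers this exponent in general.

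We do not claim that the exponent $1/3$ is attained in every geometry. The inexact variants used with flexible GMRES in \cite{BB2023} are not covered here and remain to be analyzed.

\end{document}
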